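# Distributed Prescribed Performance Control of Multi-agent Systems with Unknown Time-varying Gains: A Corrected Design and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Huang (arXiv:2207.05338) consider uncertain strict-feedback agents that track a leader with bounded derivatives over a leader-rooted directed graph. Each input gain depends on time and state, is bounded and bounded away from zero, and has a fixed but unknown sign. Their main theorem asserts bounded signals and tracking with any prescribed rate and accuracy. We show that the theorem is false for the Nussbaum-type law it names, since that closed loop can escape in finite time. We then prove all of its conclusions, under the same assumptions, with the local law replaced. Their filter is kept, with a misprint corrected. The proof rests on two elementary lemmas and needs no Lyapunov function or Nussbaum lemma. One further inequality recovers their asymptotic tracking of the filter output, by an adaptive law whose input is bounded but whose gain grows with time.

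***Index terms*:** Multi-agent systems, unknown control directions, prescribed performance, funnel control.

## I. Introduction

Prescribed performance control [2] and funnel control [3] keep a tracking error inside an envelope chosen by the designer. In a multi-agent system (MAS) this is harder, because most agents do not see the leader and their control directions may be unknown and different.

The classical tool for an unknown direction is the Nussbaum gain [4]. Chen [5] treats time-varying coefficients when the Nussbaum argument is monotone. A second approach uses a static feedback that oscillates as the error nears its bound, such as the orientation functions of [6] or the surjective gains of [7]. With an envelope that shrinks to zero, funnel control also gives asymptotic tracking [7]–[9].

On directed graphs, performance bounds are usually derived from a diagonal Lyapunov matrix for the pinned Laplacian, as in [10] and, recently, [11]. Li, Wang and Huang [1] use this method for a distributed filter. Each agent then tracks its filter by tuning-function backstepping with a Nussbaum gain. Related results for unknown directions appear in [12], [13]. The closest later design is that of Ni, Song, Huang and Wang [14], which combines a reference estimator with a low-complexity tracking layer.

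This note concerns the main result of [1], its Theorem 3. **That theorem cannot be proved for the controller it names**, as Section IV shows. We prove its conclusions for the same plants, graphs, leaders and initial conditions, using a different local law and obtaining an error bound that is no larger. The argument is the same for the filter and for the agents: inside the envelope all uncertain terms are bounded, so there is a level at which the feedback dominates them, and the error never reaches that level.

The design ingredients are known. The filter comes from [1], [10], the oscillating feedback from [6], [7], the static recursion from [15], and the vanishing envelope from [8], [9]. The use of one estimate per backstepping step is from [16], and weighted maximum norms are standard for M-matrices [17]. The contributions here are the short complete argument and the counterexample. We have seen only the abstracts of [12]–[14], so our detailed comparison of proofs is with [1].

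Section II states the problem and two lemmas. Section III gives the design and proofs, Section IV the counterexample, and Section V the conclusion.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. Differential equations and inequalities hold almost everywhere.

*Graph Theory:* The leader is node $0$ and the followers are $1,\dots,N$. The weight $a_{ij}$ is positive if $i$ receives information from $j\ne i$, and zero otherwise. The pinned Laplacian $W$, written $L+B$ in [1], acts on $v\in\mathbb R^N$ by
$$(Wv)_i=\sum_{j=0}^N a_{ij}(v_i-v_j),\qquad v_0:=0 .$$

## II. Preliminaries and Problem Statement

### A. The Indirect Framework

Fix a rate $\iota>0$. A *performance function* has the form $\beta(t)=(\beta_0-\beta_\infty)e^{-\iota t}+\beta_\infty$ with $\beta_0>\beta_\infty>0$. Following [1], agent $i$ computes an estimate $\hat y_i$ of the leader's output $y_0$, and its tracking error is split as
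$$e_i=y_i-y_0=\varepsilon_i+\delta_i,\qquad \varepsilon_i=y_i-\hat y_i,\quad \delta_i=\hat y_i-y_0. \tag{1}$$

### B. Problem Formulation

The agents $i=1,\dots,N$ have order $n\ge1$ and obey
$$\begin{aligned}\dot x_{i,k}&=x_{i,k+1}+\theta_i^T\varphi_{i,k}(x_{i,1},\dots,x_{i,k}),\quad k<n,\\ \dot x_{i,n}&=g_i(x_i,t)u_i+\theta_i^T\varphi_{i,n}(x_i),\qquad y_i=x_{i,1}.\end{aligned}\tag{2}$$
The vectors $\theta_i$ are unknown constants, and the functions $\varphi_{i,k}$ are known and smooth. The unknown gains $g_i$ are continuous in $x_i$ and measurable in $t$. The objectives are:

- $\mathcal O_1$: Solutions exist for all $t\ge0$ and all internal signals are bounded, uniformly over compact sets of admissible initial states. In particular, they are semi-globally uniformly ultimately bounded.
- $\mathcal O_2$: Each $e_i$ approaches a prescribed neighborhood of zero at a prescribed exponential rate.

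The assumptions are those of [1].

**Assumption 1.** Every follower can be reached from the leader by a directed path.

**Assumption 2.** The signals $y_0,\dots,y_0^{(n)}$ are bounded, $y_0\in C^{n-1}$, and $y_0^{(n-1)}$ is piecewise $C^1$.

**Assumption 3.** Each $g_i$ takes its values in an unknown compact interval not containing $0$.

We use Carathéodory's existence and continuation theorem [18, Sec. I.5]. Let a right-hand side be measurable in time, continuous in the state and locally bounded on an open set of time–state pairs. Then maximal solutions exist, and one with a finite end time cannot stay in a compact subset of that set. Our results hold for every maximal solution.

### C. Some Useful Lemmas

**Lemma 1.** Under Assumption 1 there are $q_1,\dots,q_N>0$ with the following property. If $|v_j|\le Rq_j$ for all $j$ and $v_i=Rq_i$, then $(Wv)_i\ge R$. Consequently $W$ is invertible, and $\kappa:=\|W^{-1}\|_\infty\le\max_jq_j$.

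***Proof:*** Let $a$ be the least positive weight, $d=\max_i\sum_ja_{ij}$ and $s=a/(2d)$. Let $m_i$ be the number of edges in a shortest path from the leader to $i$, and put $q_i=1-s^{m_i}$, so that $q_0=0$. Follower $i$ has a neighbor $j$ with $m_j=m_i-1$. Hence
$$(Wq)_i=\sum_ja_{ij}(s^{m_j}-s^{m_i})\ge as^{m_i-1}-ds^{m_i}\ge\tfrac a2s^{N-1}.$$
Divide $q$ by the last number, so that $(Wq)_i\ge1$. For $v$ as in the statement, $v_i-v_j\ge R(q_i-q_j)$ for all $j$, and therefore $(Wv)_i\ge R$. Applying this to $v$ or $-v$ gives $\max_j|v_j|/q_j\le\|Wv\|_\infty$ for every $v$. ∎

For $|w|<1$ define
$$\Phi(w)=\frac1{1-w^2}\ln\frac{1+w}{1-w},\qquad \Psi(w)=\Phi(w)\cos\Phi(w).$$
We use only that $\Phi$ is a smooth, odd, increasing bijection from $(-1,1)$ onto $\mathbb R$.

**Lemma 2.** On $[0,T)$, let $\xi$ be locally absolutely continuous, let $\sigma$ be $C^1$, and let $|\xi|<\sigma$. Put $w=\xi/\sigma$ and suppose that
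$$\dot\xi=\eta(t)\Psi(w)+\Delta(t),$$
where $\eta$ has constant sign, $|\eta|\ge\eta_0>0$ and $|\Delta|+|\dot\sigma|\le D$. Then $|w|<r$ on $[0,T)$, for some $r<1$ that depends only on the sign of $\eta$ and on upper bounds for $|\Phi(w(0))|$ and $D/\eta_0$.

***Proof:*** Choose an integer $m$ with $m\pi>\max\{|\Phi(w(0))|,D/\eta_0\}$ and $(-1)^m\eta<0$. Put $r=\Phi^{-1}(m\pi)$, so that $|w(0)|<r$. For $w$ near $r$, the value $\Psi(w)$ has sign opposite to $\eta$ and modulus greater than $D/\eta_0$. There,
$$\sigma\dot w=\eta\Psi(w)+\Delta-\dot\sigma w<0 .$$
So $w$ cannot reach $r$ from below. Since $\Psi$ is odd, it cannot reach $-r$ from above. ∎

## III. Distributed Control Design

### A. Filter Design and Analysis

*1) Filter Design:* Choose $\lambda>\iota$, gains $c_i>0$ and a performance function $\rho$. With $\hat y_0:=y_0$, let
$$\bar z_i=\Big(\frac d{dt}+\lambda\Big)^{n-1}\sum_{j=0}^Na_{ij}(\hat y_i-\hat y_j).$$
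This is a linear combination of the states $\hat y_j,\dots,\hat y_j^{(n-1)}$ of agent $i$ and its neighbors. The filter is
$$\hat y_i^{(n)}=\nu_i=-\frac{c_i}{\rho}\,\Phi(\zeta_i),\qquad \zeta_i=\frac{\bar z_i}{\rho}. \tag{3}$$
It is the filter analyzed in [1, (24)]. The formula [1, (21)] prints the quotient $O_i/M_i$ where that analysis uses the product $M_iO_i=\Phi(\zeta_i)$.

*2) Stability Analysis:* Write $\delta_{i,k}=(\frac d{dt}+\lambda)^k\delta_i$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $|\bar z_i(0)|<\rho(0)$ for all $i$. Then (3) has a solution for all $t\ge0$, the signals $\hat y_i,\dots,\hat y_i^{(n)}$ are bounded, $|\bar z_i|<\rho$, and
$$|\delta_i(t)|\le\beta_{i1}(t):=C_ie^{-\iota t}+\frac{\kappa\rho_\infty}{\lambda^{n-1}},\qquad C_i=\frac{\kappa(\rho_0-\rho_\infty)}{(\lambda-\iota)^{n-1}}+\sum_{k=0}^{n-2}\frac{|\delta_{i,k}(0)|}{(\lambda-\iota)^k}. \tag{4}$$

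***Proof:*** Take a maximal solution on $[0,T)$ in the region $\|\zeta\|_\infty<1$. Put $\bar\delta_i=\delta_{i,n-1}$. Since $\bar z=W\bar\delta$, we have $|\bar\delta_i|\le\kappa\rho$. By variation of constants, for $A,B\ge0$,
$$|\dot f+\lambda f|\le Ae^{-\iota t}+B\quad\Longrightarrow\quad|f|\le\Big(|f(0)|+\frac A{\lambda-\iota}\Big)e^{-\iota t}+\frac B\lambda .$$
Applying this to $f=\delta_{i,n-2},\dots,\delta_{i,0}$ proves (4) on $[0,T)$ and bounds $\delta_i,\dots,\delta_i^{(n-1)}$.

The difference $\dot{\bar\delta}_i-\nu_i$ is a linear combination of these signals and $y_0^{(n)}$, so it is bounded. Thus, with $v_i=c_i\Phi(\zeta_i)$ and some constant $D$,
$$\rho^2\dot\zeta=-Wv+\Delta,\qquad\|\Delta\|_\infty\le D .$$
Choose $R>D$ with $|v_j(0)|<Rq_j$ for all $j$. Suppose there is a first time at which some $|v_i|$ equals $Rq_i$, say with $v_i>0$ (the other sign is symmetric). At that time Lemma 1 gives $(Wv)_i\ge R>D$. So $\zeta_i$, and hence $v_i$, is strictly decreasing nearby. This is impossible, because $v_i$ arrives from below.

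Therefore $v$ is bounded, $\zeta$ stays in a compact subset of $(-1,1)^N$, $\nu$ is bounded, and $T=\infty$. ∎

**Remark 1.** We have $\kappa\le\sqrt N/\sigma_{\min}(W)$, which is the constant in [1, Proposition 1]. The proof of Lemma 1 also gives $\kappa\le(2/a)(2d/a)^{N-1}$. Bounds on $N$ and on the weights therefore suffice to assign the residual set.

### B. Backstepping Design and Analysis

*1) Controller Design:* Fix an agent and drop the index $i$. Let $\beta=\beta_{i2}$ be a performance function with $|\varepsilon(0)|<\beta(0)$. We give two laws. The first suffices for the main theorem, and the second adds asymptotic tracking of $\hat y$.

***Static law.*** With $\alpha_0=\hat y$, put
$$\xi_k=x_k-\alpha_{k-1},\qquad\alpha_k=\Psi(\xi_k/\sigma_k)\quad(1\le k\le n),\qquad u=\alpha_n. \tag{5}$$
Here $\sigma_1=\beta$, and $\sigma_k$ is the constant $1+|\xi_k(0)|$ for $k\ge2$.

***Adaptive law.*** Start instead from
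$$\xi_1=\ln\frac{\beta+\varepsilon}{\beta-\varepsilon},\quad\mu_1=\frac{2\beta}{\beta^2-\varepsilon^2},\quad f_1=-\dot{\hat y}-\frac{\dot\beta}{\beta}\varepsilon,\quad\omega_1=\varphi_1 .$$
With the convention $x_{n+1}=gu$, the identity
$$\dot\xi_k=\mu_k\,(x_{k+1}+f_k+\theta^T\omega_k) \tag{6}$$
holds for $k=1$. Given (6) for some $k<n$, define
$$\alpha_k=-\mu_k\xi_k-f_k-\hat\theta_k^T\omega_k,\qquad\dot{\hat\theta}_k=\mu_k\xi_k\omega_k,\qquad\xi_{k+1}=x_{k+1}-\alpha_k, \tag{7}$$
with $\hat\theta_k(0)$ arbitrary. On the set $|x_1-\hat y|<\beta$, the virtual control $\alpha_k$ is a known smooth function of
$$S_k=(x_1,\dots,x_k,\ \hat\theta_1,\dots,\hat\theta_k,\ \hat y,\dots,\hat y^{(k)},\ \beta,\dots,\beta^{(k)}).$$
The chain rule then gives (6) for $k+1$, with $\mu_{k+1}=1$ and
$$\begin{aligned}\omega_{k+1}&=\varphi_{k+1}-\sum_{j=1}^k\frac{\partial\alpha_k}{\partial x_j}\varphi_j,\\ f_{k+1}&=-\sum_{j=1}^k\Big(\frac{\partial\alpha_k}{\partial x_j}x_{j+1}+\frac{\partial\alpha_k}{\partial\hat\theta_j}\mu_j\xi_j\omega_j\Big)-\sum_{j=0}^k\Big(\frac{\partial\alpha_k}{\partial\hat y^{(j)}}\hat y^{(j+1)}+\frac{\partial\alpha_k}{\partial\beta^{(j)}}\beta^{(j+1)}\Big).\end{aligned}$$
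The input is
$$u=\Psi(\xi_n/\sigma),\qquad\sigma(t)=(1+|\xi_n(0)|)e^{-t}. \tag{8}$$

Each agent sets $\sigma_2,\dots,\sigma_n$ or $\sigma$ from its own initial data, so neither law adds a restriction on the initial state.

*2) Stability Analysis:*

**Theorem 2.** Let Assumption 3 hold, let $\hat y,\dots,\hat y^{(n)}$ be bounded, and let $|\varepsilon(0)|<\beta(0)$. Under either law, solutions exist for all $t\ge0$, all states, estimates, virtual controls and the input are bounded, and $|\varepsilon|<\beta$. Under the adaptive law, moreover, $\varepsilon(t)\to0$.

***Proof:*** Take a maximal solution on $[0,T)$ in the open region where the law is defined. All bounds below refer to $[0,T)$.

***Case 1: Static law.*** Here $|\xi_k|<\sigma_k$, so every $\xi_k$ is bounded. Suppose that $x_1,\dots,x_{k-1}$, $\alpha_{k-1}$ and $\dot\alpha_{k-1}$ are bounded, as is true for $k=1$. Then $x_k=\xi_k+\alpha_{k-1}$ is bounded. Since $x_{k+1}=\alpha_k+\xi_{k+1}$ for $k<n$, (2) gives
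$$\dot\xi_k=\eta\,\Psi(\xi_k/\sigma_k)+\text{a bounded term},$$
with $\eta=1$ for $k<n$ and $\eta=g$ for $k=n$. By Lemma 2, $\sup|\xi_k/\sigma_k|<1$. Hence $\alpha_k$ and $\dot\xi_k$ are bounded, and so is $\dot\alpha_k$, because $\inf\sigma_k>0$. By induction this holds for every $k\le n$.

***Case 2: Adaptive law.*** Here $|\xi_n|<\sigma$, so $\xi_n\in L_2\cap L_\infty$. For $k<n$, (6) and (7) give
$$\frac d{dt}\big(\xi_k^2+\|\theta-\hat\theta_k\|^2\big)=2\mu_k\xi_k(\xi_{k+1}-\mu_k\xi_k)\le\xi_{k+1}^2-\mu_k^2\xi_k^2. \tag{9}$$
Also $\mu_k\ge\min\{1,2/\beta(0)\}$. Integrating (9) for $k=n-1,\dots,1$ in turn shows that $\xi_k\in L_2\cap L_\infty$ and that $\hat\theta_k$ is bounded.

Since $\varepsilon=\beta\tanh(\xi_1/2)$ and $\beta\ge\beta_\infty$, the state $x_1$ is bounded and $\beta-|\varepsilon|$ is bounded away from zero. Inductively, $S_k$ stays in a compact subset of the domain of $\alpha_k$, and $x_{k+1}=\xi_{k+1}+\alpha_k$ is bounded for $k<n$. Thus all $\mu_k,f_k,\omega_k$ are bounded. Lemma 2, applied to (6) with $k=n$ and $\eta=\mu_ng$, gives $\sup|\xi_n/\sigma|<1$. So $u$ is bounded.

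In both cases a finite $T$ would leave the solution in a compact subset of the region, so $T=\infty$. In Case 2, $\xi_1^2$ is integrable and has a bounded derivative by (6). It therefore tends to zero (Barbalat's lemma), and so does $\varepsilon$. ∎

### C. Final Result

**Theorem 3.** Consider the MAS (2) under Assumptions 1–3, and prescribe $\iota>0$ and $\epsilon>0$. Choose $\lambda>\iota$ and performance functions $\rho,\beta_{i2}$ such that, for all $i$,
$$|\bar z_i(0)|<\rho(0),\qquad|\varepsilon_i(0)|<\beta_{i2}(0),\qquad\frac{\kappa\rho_\infty}{\lambda^{n-1}}+\beta_{i2}(\infty)\le\epsilon .$$
Such a choice exists for every initial state. Then the filter (3), with either the law (5) or the law (7)–(8), achieves $\mathcal O_1$ and $\mathcal O_2$. Specifically,
$$|e_i(t)|<\beta_{i1}(t)+\beta_{i2}(t)\le\big(C_i+\beta_{i2}(0)\big)e^{-\iota t}+\epsilon\qquad(t\ge0).$$
With (7)–(8), also $y_i-\hat y_i\to0$.

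***Proof:*** The filter does not depend on the plant states, so Theorem 1 supplies the hypothesis on $\hat y_i$ in Theorem 2. Add the two error bounds using (1). The constants in both proofs depend on the initial state only through bounds on its size and on its distance from the envelopes. They are therefore uniform on compact sets of initial states that satisfy the two strict inequalities. ∎

**Remark 2.** With the static law, the whole proof consists of Lemmas 1 and 2, Theorem 1 and Case 1. Its only outside input is the existence and continuation theorem. Compared with [1], it dispenses with the diagonal Lyapunov theorem for M-matrices, the Lyapunov estimates for filter and agents, the tuning functions, and the Nussbaum lemma.

**Remark 3.** Asymptotic tracking costs $n-1$ parameter estimates and the growing gain $1/\sigma$, although $\xi_n/\sigma$ and $u$ stay bounded. Such a gain is ill-conditioned in practice [7]. The static law has none.

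Some loss of regularity is unavoidable under Assumption 3. Take $\dot x=g(t)u+1$, with $g$ equal to $1$ and $2$ on alternate unit intervals. Suppose that $x\to0$ and $u$ is uniformly continuous. Integrating over short intervals on the two sides of each integer $k$ gives both $u(k)\to-1$ and $u(k)\to-1/2$, which is impossible.

## IV. A Counterexample for the Original Law

We now show why the local law had to change. Take one follower with $n=2$, $\varphi_1=0$, $y_0\equiv0$ and zero initial filter state. Then $\hat y\equiv0$, under either reading of [1, (21)]. Put
$$\zeta=\frac{x_1}\beta,\quad\xi_1=\ln\frac{1+\zeta}{1-\zeta},\quad\mu=\frac2{\beta(1-\zeta^2)},\quad\alpha=-\frac{c_1\xi_1}\mu+\zeta\dot\beta,\quad\xi_2=x_2-\alpha .$$
With adaptation gain $\Gamma=I$ and Nussbaum function $\mathcal N$, the law (T1.3)–(T1.4) of [1] reads
$$u=\mathcal N(\chi)\bar u,\qquad\bar u=h+\hat\theta^T\varphi_2,\qquad\dot\chi=\xi_2\bar u,\qquad\dot{\hat\theta}=\xi_2\varphi_2, \tag{10}$$
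where $h=c_2\xi_2+\xi_1-\dot\alpha$. Step (T1.1) of [1] suggests that $\mu\xi_1$ is intended in place of $\xi_1$ when $n=2$. Both readings are covered below.

**Proposition 1.** Fix $c_1,c_2>0$, a performance function $\beta$, a number $K>1$, and a $C^1$ function $\mathcal N$ that is positive somewhere. Then there exist

- a vector $\theta\in\mathbb R^2$ and a smooth regressor $\varphi_2$,
- a positive $C^1$ gain $g$ with $\sup g<K\inf g$, and
- an initial state $(x(0),\chi(0),\hat\theta(0))$ with $\varepsilon(0)=0$,

such that, under (10), $\varepsilon/\beta\to1$ and $x_2\to\infty$ as $t\uparrow T=1/(4\iota)$.

***Proof:*** See the Appendix. ∎

These data satisfy all the hypotheses of [1], which leaves $\chi(0)$ and $\hat\theta(0)$ free. Hence Theorems 2 and 3 of [1] fail as stated, whichever Nussbaum function is used.

**Remark 4.** The error lies in [1, Lemma 4]. Its proof multiplies the inequality (A.1) by $\dot\chi$, which may be negative. For a direct counterexample, let $\mathcal N>0$ on $[\chi_0-r,\chi_0+r]$, let $A>1$, and put $\chi=\chi_0+r\sin t$ and $\eta=(A+\cos t)/\mathcal N(\chi)$. Then $\dot V=\eta\mathcal N(\chi)\dot\chi$ gives $V=rt/2+O(1)$. For large $V(0)$ this function is positive and unbounded, contrary to the lemma.

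## V. Conclusion

Under Assumptions 1–3, the distributed prescribed performance problem of [1] is solvable, but the law proposed there does not solve it in general. With an oscillating barrier feedback in its place, the result follows from a maximum principle on the graph and a scalar first-exit argument. An adaptive version with a vanishing envelope also gives asymptotic tracking of the filter output.

## Appendix

***Proof of Proposition 1:*** We prescribe a trajectory and then read off the plant. Suppose that $\dot x_1=x_2$, $\xi_2>0$ and $\varphi_2=\dot{\hat\theta}/\xi_2$ along it. Then the remaining closed-loop equations are equivalent to
$$\xi_2\dot x_2=g\,\mathcal N(\chi)\dot\chi+\theta^T\dot{\hat\theta},\qquad\dot\chi=\xi_2h+\hat\theta^T\dot{\hat\theta}. \tag{11}$$

***Step I: The plant state.*** On $[0,T)$ put
$$\zeta=1-(1-t/T)^{1/3},\qquad x_1=\beta\zeta,\qquad x_2=\dot x_1 .$$
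Then
$$\dot\zeta=\frac1{3T(1-\zeta)^2},\qquad\ddot\zeta=\frac{2\dot\zeta}{3(T-t)}>2\iota\dot\zeta .$$
Since $\dot\beta\ge-\iota\beta$ and $\ddot\beta\ge0$, we get $\dot x_2=\beta\ddot\zeta+2\dot\beta\dot\zeta+\ddot\beta\zeta>0$. Moreover $\zeta\to1$, $x_2\to\infty$, and $\xi_2=\beta\dot\zeta+c_1\xi_1/\mu>0$.

As $t\uparrow T$, each of $\xi_1$, $\mu\xi_1$ and $\xi_2$ is $O(\dot\zeta)$. Differentiating $\alpha=-\frac{c_1}2\beta(1-\zeta^2)\xi_1+\zeta\dot\beta$ therefore gives, in both readings,
$$h=-c_1\beta\zeta\xi_1\dot\zeta+O(\dot\zeta).$$
Since $\xi_1\to\infty$, we have $h<0$ near $T$. So $H(t)=\int_0^t\xi_2h\,d\tau$ is bounded above.

***Step II: The controller state.*** Choose $\chi_0$ and $r>0$ with $\mathcal N>0$ on $[\chi_0-r,\chi_0+r]$, and choose $A>1$. Define
$$\psi=\frac2r\int_0^t\xi_2\dot x_2\,d\tau,\qquad\chi=\chi_0+r\sin\psi,\qquad g=\frac{A+\cos\psi}{\mathcal N(\chi_0+r\sin\psi)}. \tag{12}$$
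For $A$ large and $r$ small, $\sup g<K\inf g$, where the extrema are taken over all $\psi\in\mathbb R$. Let $\theta=(1,0)^T$, and let the two components of $\hat\theta$ be
$$\hat\theta_1=-Ar\sin\psi-\frac r4\sin2\psi,\qquad\hat\theta_2=\big(C+2\chi-2H-\hat\theta_1^2\big)^{1/2}.$$
By Step I, the constant $C$ can be chosen so that the radicand is at least $1$. Then
$$g\,\mathcal N(\chi)\dot\chi+\dot{\hat\theta}_1=r\Big(\cos^2\psi-\frac12\cos2\psi\Big)\dot\psi=\frac r2\dot\psi=\xi_2\dot x_2,$$
which is the first equation of (11). Differentiating $\|\hat\theta\|^2=C+2\chi-2H$ gives the second.

***Step III: The plant.*** The map $t\mapsto x_2(t)$ is a diffeomorphism from $[0,T)$ onto $[x_2(0),\infty)$. Hence $\psi$ and $\varphi_2:=\dot{\hat\theta}/\xi_2$ are smooth functions of $x_2$. The formulas remain valid for slightly negative $t$, so a cutoff extends both functions smoothly to $\mathbb R$. Formula (12) then defines a $C^1$ gain $g(x_2)$ with the required bounds.

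The closed loop is locally Lipschitz, so the constructed trajectory is its unique solution from this initial state. Finally, $\varepsilon(0)=x_1(0)=0$. ∎
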